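# Predictor Size versus Score Evaluations in Diffusion Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cardinality estimator ADC of Mu et al. answers a range query by consulting a small stored predictor and correcting it with evaluations of a diffusion model's score. We ask how small these two costs can be together when a constant Q-error is required for every relation and every box. We fix the number $d\ge2$ of attributes and ignore polylogarithmic factors. The score network is a black box whose storage is free and whose uniform error lies between inverse quasi-polynomial and a fixed inverse polylogarithm.

For $N$ rows in $\{1,\dots,n\}^d$, we prove that a $B$-bit predictor forces $\min\{n^{d-1},\min(N,n^d)/(B+1)\}$ score evaluations. We match this bound when $N\ge n^d$ and when $B=0$. When $n$ is a sufficiently large fixed power of $N$, we prove that the optimal tradeoff equals that of function inversion with preprocessing. We also determine the tradeoff, for all $N$ and $n$, of an idealized ADC that reads densities with additive error at one fixed noise level. When $N^2\le n^d\le\mathrm{poly}(N)$, this design needs $N$ bits or $N$ evaluations, whereas $N^{3/4}$ of each suffice with unrestricted use of the score.

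## 1 Introduction

A score-based diffusion model describes a distribution locally. One evaluation returns the gradient of a smoothed log-density at one point and one noise level. A query optimizer needs a global quantity, the number of rows in a box. Mu et al. [1] connect the two in Accelerated Diffusion Cardest (ADC). It stores a Gaussian mixture as a *predictor*, draws points of the box from it, computes their densities from scores, and uses these densities to correct the prediction. The predictor costs storage and the correction costs latency.

How far can any such design lower both costs? Earlier results leave this open, for three reasons.

First, size lower bounds for data summaries do not let the estimator consult a network.

Second, the known polynomial lower bounds on score evaluations concern high dimension. With a fixed number of attributes, both sampling and pointwise densities are cheap.

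Third, a score value depends on every row, and it can be requested at any noise level and at any distance from the data. It is therefore unclear how much one accurate evaluation reveals.

We construct relations on which every evaluation, even at very high precision, reveals only a constant number of local choices. Let the relation have $N$ rows in $[n]^d=\{1,\dots,n\}^d$, let the predictor have $B$ bits, and let a query use $T$ evaluations. In the black-box model of Section 2, with $d$ and the Q-error fixed and polylogarithmic factors omitted, our contributions are the following.

1. *A lower bound for every estimator.* We prove $T+1\gtrsim\min\{n^{d-1},\min(N,n^d)/(B+1)\}$ (Theorem 5.1). We attain this bound when $N\ge n^d$ and when $B=0$ (Theorem 5.2).

2. *An equivalence with function inversion.* Every method for inverting functions on $[N]$ with preprocessing gives an estimator with the same costs. The converse holds when $n\ge N^\theta$, where $\theta=1/\lfloor d/2\rfloor+1/\lceil d/2\rceil$ (Theorem 5.3). In particular, $B=T=N^{3/4}$ is always achievable.

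3. *The limit of ADC's interface.* An estimator that reads only densities, with additive error and at one noise level fixed in advance, needs $B+1\gtrsim\min\{N,n^d/(T+1)\}$. This is tight for all $N$, $n$ and $T$ (Theorem 4.2). On sparse relations this interface is therefore polynomially suboptimal.

We do not determine the general tradeoff for all $N<n^d$. By the second result, doing so would also determine the complexity of function inversion.

## 2 Background and Related Work

### 2.1 Cardinality Estimation

#### 2.1.1 Problem Formulation

A relation $R$ is a multiset of $N$ points of $[n]^d$. A query $V$ is a product of integer intervals, and $\mathrm{card}(V)$ counts the rows in $V$. The Q-error of an estimate $\hat C$ is the larger of the two ratios between $\max(1,\hat C)$ and $\max(1,\mathrm{card}(V))$.

We fix $d\ge2$ and a target Q-error $Q>1$. Constants may depend on both, and $nN$ is assumed sufficiently large.

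#### 2.1.2 Current Bounds

Wei and Yi [2] and Zeighami and Shahabi [3] prove size lower bounds for stand-alone summaries and learned models, which corresponds to $T=0$.

Aronov, Cardinal, Dallant and Iacono [4] combine dyadic boxes with function inversion to search and count in a point set whose $i$-th point can be computed on demand. See also [5]. Our reduction to inversion uses their idea, together with the reduction of approximate counting to emptiness of Aronov and Har-Peled [6]. Our $n^{d-1}$ upper bound is a Gaussian analogue of the boundary decomposition of Arya and Mount [7].

### 2.2 Score-Based Diffusion Models

#### 2.2.1 Model and Notations

Let $\varphi_t$ be the density of $\mathcal N(0,tI_d)$, and let $p_t(x)=\frac1N\sum_{y\in R}\varphi_t(x-y)$. This is the variance-exploding scheme. The variance-preserving scheme of ADC is a rescaling of it [1, Theorem 2.1]. Define the *Gaussian count* and the posterior mean by

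$$W_t(x)=\sum_{y\in R}e^{-\|x-y\|^2/2t},\qquad \mu_t(x)=\frac1{W_t(x)}\sum_{y\in R}y\,e^{-\|x-y\|^2/2t}.$$

Then $W_t=N(2\pi t)^{d/2}p_t$ and $\nabla\log p_t(x)=(\mu_t(x)-x)/t$.

For $0<\eta\le1/4$, a *score oracle* is any measurable function $s$ such that

$$\sqrt t\,\|s(x,t)-\nabla\log p_t(x)\|\le\eta\qquad\text{for all }x\in\mathbb R^d,\ t>0.$$

A **$(B,T)$-estimator** has two phases, which share a public random string and know $n$, $N$ and $\eta$.

- Preprocessing sees $R$ and the oracle, and writes an arbitrary predictor of $B$ bits.
- The query phase sees $V$ and the predictor, makes at most $T$ adaptive oracle evaluations, and outputs an estimate.

For every relation, oracle and query, the Q-error must be at most $Q$ with probability at least $2/3$. Other computation and the storage of the network are free. These conventions strengthen the lower bounds. The upper bounds should be read as statements about black-box use of an accurate network.

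**Table 1: Notations**

| Notation | Definition |
|---|---|
| $\ell$ | $\ln(nN)$ |
| $\lambda$ | $\log_2(nN/\eta)$ |
| $\tilde O,\tilde\Omega,\tilde\Theta$ | Bounds up to a factor $\lambda^{O(1)}$ |
| $q$ | $\lfloor Q^2\rfloor+1$ |
| negligible | At most $e^{-\Omega(\ell^2)}$ in absolute value |

The lower bounds hold for every $\eta$, and the upper bounds from scores assume $\eta\le\ell^{-6}$. The hidden factors are polylogarithmic whenever $\eta\ge\exp(-\ell^{O(1)})$.

Some error is necessary for a lower bound. The scores at $t=1$ of the finitely many relations are distinct analytic functions, so one exact evaluation at a generic point identifies $R$.

#### 2.2.2 Known Limits

Xun and Price [8] and Chen et al. [9] show that sampling takes about $\sqrt d$ score evaluations, which gives no polynomial obstruction for fixed $d$.

The closest hardness result is that of Gupta, Jalal, Parulekar, Price and Xun [10]. They prove that posterior sampling from diffusion models is intractable in high dimension if one-way functions exist. The idea that conditioning a diffusion model can invert a function is theirs. Our bounds are unconditional, hold already for two attributes, and allow arbitrary preprocessing.

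### 2.3 Function Inversion

An *$(S,\tau)$-inverter for size $N$* preprocesses any $F:[N]\to[N]$ into $S$ bits, using public randomness. Given any $y$ in the image of $F$, it evaluates $F$ at most $\tau$ times and finds a preimage with probability at least $2/3$. Fiat and Naor, building on Hellman [11], proved the following.

**Theorem 2.1 ([12]).** *For $1\le S\le N$ there is an inverter with $S\,\mathrm{polylog}\,N$ bits and $(N/S)^3\,\mathrm{polylog}\,N$ evaluations.*

Refinements appear in [13, 14]. Up to logarithms, the best general lower bound is still Yao's $(S+1)(\tau+1)\gtrsim N$ [15]. Improving it sufficiently would give new circuit lower bounds [16].

## 3 The Score Estimator

We first limit what one evaluation can reveal. All proofs are in Appendix A.

### 3.1 Cells with Matching Moments

For an integer $m\ge2$, set

$$k=\lceil\log_2(500d^2n^2N/\eta)\rceil,\quad K=k(k+1)\lceil\log_2n\rceil,\quad L=6Km,\quad\Delta=20dkL.$$

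Thus $K=O(\lambda^3)$ and $\Delta=O(m\lambda^4)$.

**Lemma 3.1.** *If $L\le n$, there are $K$-element sets $A_1,\dots,A_m\subseteq[L]$ with equal power sums of each degree $0,\dots,k$, such that each $A_u$ contains an element $a_u$ that lies in no other $A_{u'}$.*

The proof extends the pigeonhole argument for the Prouhet–Tarry–Escott problem [17]. Matching moments is a standard way to make Gaussian mixtures close [18], but it does not suffice here. A score evaluated far from the data is governed by the extreme rows, and these differ between the sets. We therefore add two common *guards* and put

$$G_u=A_u\cup\{-2L,2L\}.$$

Call a grid $Z=\prod_{i=1}^d\{\Delta,2\Delta,\dots,\nu_i\Delta\}$ *admissible* if $(\nu_i+1)\Delta\le n$ for all $i$ and $q(K+2)^d|Z|\le N$. Its points are *cells*. A labeling $f:Z\to[m]^d$ defines a relation $R_f$. For each cell $z$, it contains $q$ copies of every point of

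$$z+G_{f_1(z)}\times\dots\times G_{f_d(z)},$$

and it is padded to $N$ rows with copies of $(1,\dots,1)$.

### 3.2 Locality of the Score

**Theorem 3.2.** *Let $Z$ be admissible, and let $f,f'$ be labelings.*

1. *For each $x\in\mathbb R^d$ there is a set $Z(x)$ of at most $2^d$ cells, independent of the labelings, with the following property. If $f=f'$ on $Z(x)$, then for every $t>0$,*
$$\sqrt t\,\|\nabla\log p^f_t(x)-\nabla\log p^{f'}_t(x)\|\le\eta.$$
2. *If $t\ge L^2$, then $|W^f_t(x)-W^{f'}_t(x)|\le\eta$ for all $x$, with no condition on $f,f'$.*

Define $s_f(x,t)$ to be the exact score after all labels outside $Z(x)$ are reset to $(1,\dots,1)$. By part 1, $s_f$ is a score oracle for $R_f$, and one evaluation of it reads at most $2^d$ labels. In contrast, one thin box tests a whole layer of cells for the presence of a label. The lower bounds for scores come from this difference.

## 4 The Density Estimator

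### 4.1 Densities and Samples Are Cheap

**Theorem 4.1.** *Let $\eta\le\ell^{-6}$. Each of the following tasks takes $\tilde O(1)$ score evaluations and no predictor.*

1. *Given $x,t$ with $\|x\|,t,1/t\le(nN)^3$, output $\hat W>0$ such that, with probability at least $1-e^{-\ell^2}$,*
$$|\hat W-W_t(x)|\le\ell^{-2}W_t(x)+e^{-\ell^2}.$$
2. *Output a random point $\hat Y$, or a failure symbol, such that for every query $V$,*
$$\Pr(\hat Y\in V)=(1\pm O(1/\ell))\,\mathrm{card}(V)/N\pm e^{-\Omega(\ell^2)}.$$

Part 1 analyzes a form of the likelihood identity of Song et al. [19], on which ADC rests. Part 2 uses rejection sampling, as does the high-accuracy sampler of [20]. We include proofs because we need relative accuracy on events of probability $1/N$.

### 4.2 Estimators That Use One Noise Level

ADC's selectivity module uses the network only through densities at the early stopping time. To model this, call an estimator *single-level* if its score oracle is replaced by an arbitrary function $\widetilde W$ with $\sup_x|\widetilde W(x)-W_t(x)|\le\eta$. The level $t$ is fixed before the relation is seen.

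This idealizes ADC's density module. The predictor, the choice of points and the rule for combining the values remain unrestricted.

**Theorem 4.2.** *At every level $t>0$, a single-level $(B,T)$-estimator satisfies*

$$B+1=\tilde\Omega\Big(\min\Big\{N,\frac{n^d}{T+1}\Big\}\Big).$$

*At level $t=\ell^{-2}$, for every $T\ge0$, a predictor of $\tilde O(\min\{N,n^d/(T+1)\})$ bits suffices.*

Storing the whole relation takes $O(N\log n)$ bits. So in the worst case, single-level correction saves only polylogarithmic factors until $T$ reaches about $n^d/N$.

## 5 The Selectivity Estimator

### 5.1 The Tradeoff

We now allow any use of the score oracle.

**Theorem 5.1.** *Every $(B,T)$-estimator satisfies*

$$T+1=\tilde\Omega\Big(\min\Big\{n^{d-1},\frac{\min(N,n^d)}{B+1}\Big\}\Big).$$

**Theorem 5.2.** *Let $\eta\le\ell^{-6}$. For every $B\ge0$ there is a $(B,T)$-estimator with*

$$T=\tilde O\Big(1+\min\Big\{N,\ n^{d-1},\ \frac{n^d}{B+1}\Big\}\Big).$$

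Without a predictor, the optimal number of evaluations is therefore $\tilde\Theta(\min\{N,n^{d-1}\})$. For $N\ge n^d$ the whole curve is determined. It is flat until $B$ is about $n$, and then follows $BT=\tilde\Theta(n^d)$. In both cases, reducing the score error from $\ell^{-6}$ to inverse quasi-polynomial changes only polylogarithmic factors.

### 5.2 Sparse Relations and Function Inversion

**Theorem 5.3.** *Let $\theta=1/\lfloor d/2\rfloor+1/\lceil d/2\rceil$.*

1. *If $\eta\le\ell^{-6}$, an $(S,\tau)$-inverter for size $N$ yields a $(\tilde O(S),\tilde O(\tau+1))$-estimator, for every $n$.*
2. *If $n\ge N^\theta$, a $(B,T)$-estimator yields a $(\tilde O(B),\tilde O(T+1))$-inverter for size $N$.*

Combining part 1 with Theorems 2.1 and 4.2 gives a separation.

**Corollary 5.4.** *If $\eta\le\ell^{-6}$, there is an estimator with $B,T=\tilde O(N^{3/4})$. If $n^d\ge N^2$, every single-level estimator has $B+T+1=\tilde\Omega(N)$.*

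The gain comes from regenerating data. A diffusion sampler maps seeds to rows, and the predictor stores inversion tables that recover a seed whose row lies in the queried box.

Theorem 5.3 also explains the remaining gap. Suppose that $n$ is polynomial in $N$ and $\exp(-\ell^{O(1)})\le\eta\le\ell^{-6}$. A polynomial improvement of Theorem 5.1 would improve Yao's bound polynomially. An estimator matching Theorem 5.1 at $n=N^2$ would give an inverter matching Yao's bound. Hence, up to polylogarithmic factors, Theorem 5.1 is tight for all these parameters if and only if Yao's bound is tight.

## 6 Conclusion

In fixed dimension, an accurate score oracle gives densities and samples at polylogarithmic cost. Worst-case box cardinalities still require a polynomial number of predictor bits or evaluations. We determined this cost for dense relations, for estimators without a predictor, and for single-level estimators. For sufficiently sparse relations we identified it with the cost of function inversion.

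These results are asymptotic and worst-case, and the hidden factors grow with $d$. They make no numerical prediction about the benchmarks in [1]. We leave open whether inversion also characterizes the range $N^{1/d}<n<N^\theta$, and whether the upper bounds hold under mean-square score error.

## A Proof of Theorems

### A.1 Proof of Lemma 3.1

There are at least $(L/K)^K$ subsets of $[L]$ of size $K$. Each power sum of degree $1,\dots,k$ is an integer in $[1,L^{k+1}]$. Hence the vector of power sums takes at most $L^{k(k+1)}\le2^K$ values, and some family of at least $(L/2K)^K$ subsets shares one vector.

If the union of this family has $h$ elements, the family has at most $\binom hK\le(eh/K)^K$ members. Thus $h\ge L/2e\ge Km$. Take a minimal subfamily with the same union. It has at least $h/K\ge m$ members, and by minimality each has an element that lies in no other member. Keep $m$ of them. ∎

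### A.2 Proof of Theorem 3.2

Primes denote quantities for $f'$.

**Large noise, $t\ge L^2$.** Fix a cell $z$ and a coordinate $i$. Put $\xi=x_i-z_i$, $\psi(v)=e^{-(\xi-v)^2/2t}$ and

$$\psi^*=\max\{\psi(-2L),\psi(2L)\}=\exp\Big(-\frac{\xi^2}{2t}+\frac{2L|\xi|}t-\frac{2L^2}t\Big).$$

For complex $|v|\le2L$ we have $|\psi(v)|\le e^{4L^2/t}\psi^*\le e^4\psi^*$. By Cauchy's estimate, the Taylor polynomial of $\psi$ of degree $k$ at zero has error at most $e^42^{-k}\psi^*$ on $[-L,L]$. This polynomial has the same sum over every $A_u$.

Let $P_i=\sum_{v\in G_{f_i(z)}}\psi(v)$. The guards give $P_i\ge\psi^*$, so

$$|P_i'-P_i|\le\gamma P_i,\qquad\text{where }\gamma=2Ke^42^{-k}\le\frac{\eta}{4d^2nN}.$$

Since $|z_i+v|\le n$ on the disc, the same argument applies to $\sum_v(z_i+v)\psi(v)$. This sum is at most $nP_i$, and it changes by at most $n\gamma P_i$.

Write $W=W_t(x)$ and $U=W\mu_t(x)$. The cell contributes $\prod_jP_j$ to $W$. Its contribution to $U_i$ is the same product with $P_i$ replaced by the weighted sum. The padding is unchanged. Using $(1+\gamma)^d-1\le2d\gamma$ and summing over cells gives

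$$|W'-W|\le2d\gamma W,\qquad|U_i'-U_i|\le2dn\gamma W.$$

As $W\le N$, the first inequality proves part 2. Moreover,

$$\Big|\frac{U_i'}{W'}-\frac{U_i}W\Big|\le\frac{|U_i'-U_i|}W+\frac{U_i'}{W'}\cdot\frac{|W'-W|}W\le4dn\gamma\le\frac\eta d.$$

The quantity in part 1 equals $\|\mu_t'(x)-\mu_t(x)\|/\sqrt t$. Since $t\ge1$, it is at most $\eta$.

**Small noise, $t<L^2$.** In coordinate $i$, keep the largest grid value that is at most $x_i$ and the smallest that exceeds $x_i$, when they exist. Let $Z(x)$ be the product of these sets.

Let $y$ be a row of a cell $z\notin Z(x)$. In some coordinate $i$, the cell $z$ has a neighbor $\bar z$ with $|x_i-z_i|=|x_i-\bar z_i|+\Delta$. Let $\bar y$ be the point of $\bar z+\{\pm2L\}^d$ nearest to $x$. It is a row under every labeling. For $j\ne i$,

$$(x_j-\bar y_j)^2=(|x_j-z_j|-2L)^2\le(x_j-y_j)^2+4L^2.$$

With $\xi=|x_i-\bar z_i|$, we also have $(x_i-\bar y_i)^2\le\xi^2+4L^2$ and $(x_i-y_i)^2\ge\xi^2+(\Delta-2L)^2$. Therefore

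$$\|x-y\|^2-\|x-\bar y\|^2\ge(\Delta-2L)^2-4dL^2\ge\Delta^2/2.$$

Put $u=\Delta^2/4t\ge100d^2k^2$. The rows of cells outside $Z(x)$ carry at most a fraction $Ne^{-u}$ of $W$. Deleting them moves $\mu_t(x)$ by at most $\sqrt d\,nNe^{-u}$. After this deletion, $R_f$ and $R_{f'}$ coincide. Since $t^{-1/2}\le\sqrt u\le e^{u/2}$, the quantity in part 1 is at most $2\sqrt d\,nNe^{-u/2}\le\eta$. ∎

### A.3 Proof of Theorem 4.1

Negligible quantities remain negligible when multiplied by a polynomial in $nN$. Throughout, $\zeta\sim\mathcal N(0,I_d)$.

**Proof of 4.1(1).** For $v\ge0$ put $u=t+v$, $z=x+\sqrt v\,\zeta$ and $\Phi(v)=\mathrm E\ln W_u(z)$. The heat equation gives

$$\partial_u\ln W_u=\tfrac12\operatorname{div}\nabla\ln W_u+\tfrac12\|\nabla\ln W_u\|^2+\tfrac d{2u}.$$

Let $b=\sqrt u\,\nabla\log p_u(z)$. Differentiating $\Phi$ and applying Gaussian integration by parts, we get

$$\Phi'(v)=\frac1{\sqrt{uv}}\,\mathrm E\,D,\qquad D=\langle b,\zeta\rangle+\tfrac12\sqrt{v/u}\,(\|b\|^2+d).$$

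Let $v_*=(nN)^{10}$. For every row $y$,

$$\frac{\|z-y\|^2}{2u}-\frac{\|\zeta\|^2}2=\frac{\|x-y\|^2+2\sqrt v\langle x-y,\zeta\rangle-t\|\zeta\|^2}{2u},$$

so $\Phi(v_*)=\ln N-d/2+O((nN)^{-2})$. Draw $v\in(0,v_*]$ with density proportional to $(uv)^{-1/2}$. The normalizing constant is $I=2\operatorname{arsinh}\sqrt{v_*/t}=O(\ell)$. Then

$$\ln W_t(x)=\ln N-d/2-\mathrm E[ID]+O((nN)^{-2}).\tag{1}$$

We next bound $D$. Let $a=\ln(N/W_t(x))\ge0$. The row $y_0$ nearest to $x$ satisfies $\|x-y_0\|^2\le2ta$. The posterior weights $\pi_y=e^{-\|z-y\|^2/2u}/W_u(z)$ have entropy at most $\ln N$. Together with Jensen's inequality, this gives

$$\|b\|^2\le\sum_y\pi_y\frac{\|z-y\|^2}u\le2\ln\frac N{W_u(z)}\le2\ln N+\frac{\|z-y_0\|^2}u\le2\ell+4a+2\|\zeta\|^2.$$

The oracle supplies $b$ within $\eta$. The computed value of $ID$ therefore has $L^2$ norm $O(\ell(a+\ell))$ and bias $O(\eta\ell(a+\ell))$.

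Estimate $\mathrm E[ID]$ by the median of $O(\ell^2)$ averages of $\lceil\ell^{12}\rceil$ samples, and define $\hat W$ by (1). With probability at least $1-e^{-\ell^2}$,

$$|\ln\hat W-\ln W_t(x)|=O(\ell^{-5}(a+\ell)).$$

If $a\le4\ell^2$, the relative error is $O(\ell^{-3})$. Otherwise both $\hat W$ and $W_t(x)$ are at most $Ne^{-a/2}\le e^{-\ell^2}$. ∎

**Proof of 4.1(2).** Let $t_j=2^j\ell^{-2}$, and let $J=O(\ell)$ be least with $t_J\ge n^2\ell^4$. Let $X_j$ be the position at time $t_j$ of a Brownian motion started at a uniformly random row. Rounding $X_0$ recovers that row except with negligible probability. We simulate $X_J,\dots,X_0$ and round.

*Start.* Draw $\hat X_J\sim\mathcal N(0,t_JI_d)$, and fail if its norm exceeds $\ell\sqrt{t_J}$. On the retained ball, $p_{t_J}/\varphi_{t_J}=1\pm O(1/\ell)$. Both laws have negligible mass outside it.

*One step.* Write $t=t_j$. Given $X_{j+1}=x$, the density of $X_j$ is

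$$\kappa(x'\mid x)=(\pi t)^{-d/2}\alpha(x'),\qquad\alpha(x')=\frac{W_t(x')\,e^{-\|x-x'\|^2/2t}}{W_{2t}(x)}.$$

Here $\alpha\le1$, because $\|x'-y\|^2+\|x-x'\|^2\ge\|x-y\|^2/2$.

Propose $x'$ uniformly in the cube $x+[-\ell\sqrt t,\ell\sqrt t]^d$. Compute $\hat\alpha$ from fresh estimates of both Gaussian counts, and accept with probability $\min(1,\hat\alpha)$. Fail after $\lceil\ell^{d+2}\rceil$ rejections. All points and levels used lie in the range of part 1.

Call $x$ *good* if $W_{2t}(x)\ge e^{-\ell^2/2}$ and $\kappa(\cdot\mid x)$ has mass at most $e^{-\ell^2/4}$ outside the cube. Gaussian tails and Markov's inequality show that $X_{j+1}$ is good except with negligible probability.

For good $x$, part 1 shows that $x'$ is accepted with probability $(1\pm O(\ell^{-2}))\alpha(x')$, up to a negligible term. The average of $\alpha$ over the cube is $\Theta(\ell^{-d})$, so the step fails with negligible probability. Hence, for every function $g$ with values in $[0,1]$ and value zero on failure, the simulated kernel $\hat\kappa$ satisfies

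$$\hat\kappa g=(1\pm O(\ell^{-2}))\,\kappa g\pm\mathbf 1_{\text{not good}}\pm\text{negligible}.$$

*Composition.* We claim that, uniformly over such $g$,

$$\mathrm Eg(\hat X_j)=(1\pm O(1/\ell))(1\pm O(\ell^{-2}))^{J-j}\,\mathrm Eg(X_j)\pm\text{negligible}.$$

This follows by downward induction, applying the claim at level $j+1$ to $\kappa g$ and to $\mathbf 1_{\text{not good}}$. The additive error grows by at most a constant factor per step, hence by a polynomial in $nN$ overall. At $j=0$, let $g$ indicate that the rounded point lies in $V$. ∎

### A.4 Common Tools

**Amplification.** There are at most $n^{2d}$ queries. The median of $r=O(\lambda)$ independent copies of an estimator is therefore correct on all queries at once with probability at least $2/3$. It uses $rB$ bits and $rT$ evaluations. Since $q>Q^2$, comparing its output with $Q$ distinguishes an empty box from a box with at least $q$ rows.

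**Dyadic boxes.** A dyadic box is a product of dyadic intervals, and its *shape* is its vector of side lengths. There are $O(\log^dn)$ shapes, and every query is a disjoint union of $O(\log^dn)$ dyadic boxes. Boxes of one shape are disjoint. Storing the cardinalities of all dyadic boxes with more than $\tau$ grid points thus takes $\tilde O(n^d/(\tau+1))$ bits. A query then needs only the multiplicities of $O(\tau\log^dn)$ further grid points.

**Marked positions.** The next lemma is a standard counting argument about advice, in the style of [15, 21].

**Lemma A.1.** *Each of $g$ blocks has $w$ positions, exactly one of which is marked. Suppose that a public-coin algorithm with $S$ bits of advice finds all marks with probability at least $1/2$, for every marking, by probing at most $g\tau$ positions. Then $S+1\ge g$ or $w\le2e(\tau+1)$.*

*Proof.* Fix coins that succeed on half of the $w^g$ markings. Make the algorithm probe its outputs and never repeat a probe. A successful run has exactly $g$ positive answers among at most $g(\tau+1)$ probes. The advice and the times of these answers determine the run, and hence the marking. So

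$$w^g/2\le2^S\binom{g(\tau+1)}g\le2^S(e(\tau+1))^g.$$

If $w>2e(\tau+1)$, this forces $2^g\le2^{S+1}$. ∎

**A binary grid.** For Theorems 4.2 and 5.1 take $m=2$. If $2\Delta>n$ or $N<q(K+2)^d$, then $\min(N,n^d)=\tilde O(1)$ and both lower bounds are trivial.

Otherwise let $\nu$ be the largest power of two with $(\nu+1)\Delta\le n$. Let $H$ be the largest power of two not exceeding $\min\{\nu^d,N/(q(K+2)^d)\}$. Then

$$\nu=\tilde\Omega(n),\qquad H=\tilde\Omega(\min(N,n^d)).$$

Choose powers of two $\nu_i\le\nu$ with product $H$ and with $\nu_1\cdots\nu_{d-1}=\min(H,\nu^{d-1})$. They define an admissible grid $Z$. Give a cell the label $(1,\dots,1,2)$ if it is *marked*, and $(1,\dots,1)$ otherwise.

For a rectangular subgrid $C$, write

$$I_i(C)=\Big[\min_{z\in C}z_i-2L,\ \max_{z\in C}z_i+2L\Big].$$

If all cells of $C$ have the same last coordinate $z_d$, the query

$$I_1(C)\times\dots\times I_{d-1}(C)\times\{z_d+a_2\}\tag{2}$$

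contains at least $q$ rows when $C$ has a marked cell. Otherwise it is empty, because $a_2\notin G_1$ and $\Delta>4L$.

### A.5 Proof of Theorem 4.2

**Lower bound for $t\ge L^2$.** By Theorem 3.2(2), a single oracle is valid for all $2^H$ markings of the binary grid. The queries (2) for individual cells recover the marking from the amplified predictor with probability at least $2/3$. Fixing the coins gives $2^{rB}\ge\frac23\,2^H$, so $rB+1\ge H$.

**Lower bound for $t<L^2$.** Let $\tau=rT\lceil d\log_2n\rceil$. Let $w$ be the least power of two exceeding both $2e(\tau+1)$ and $q\nu^d/N$, and put $g=\nu^d/w$. Then $g=\tilde\Omega(\min\{N,n^d/(T+1)\})$. It suffices to show $rB+1\ge g$, and we may assume $g\ge1$.

Split the full grid $\{\Delta,\dots,\nu\Delta\}^d$ into $g$ rectangular blocks of $w$ points. Mark one point in each block and place $q$ rows there. Since $gq\le N$, we can pad to $N$ rows at $(1,\dots,1)$.

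Let $\widetilde W(x)$ be the Gaussian count of the padding and of the rows at the grid point nearest to $x$. All other rows are at distance at least $\Delta/2$, so the error is at most $Ne^{-\Delta^2/8L^2}\le\eta$. One evaluation of $\widetilde W$ takes one probe.

Binary search with the amplified estimator finds the mark in each block with at most $\tau$ probes. Lemma A.1 gives $rB+1\ge g$.

**Upper bound.** Storing $R$ takes $\tilde O(N)$ bits. Alternatively, at $t=\ell^{-2}$ and an integer point $x$, the count $W_t(x)$ differs negligibly from the multiplicity of $x$. Since $\eta\le1/4$, rounding $\widetilde W(x)$ gives that multiplicity exactly. Use the dyadic scheme with $\tau=\lfloor T/(c\log^dn)\rfloor$ for a large constant $c$. ∎

### A.6 Proof of Theorem 5.1

Use the binary grid. If $H<rB+2$, the claim is trivial. Otherwise let $w$ be the largest power of two not exceeding $\min\{\nu^{d-1},H/(rB+2)\}$. Split $Z$ into $g=H/w\ge rB+2$ rectangular blocks of $w$ cells, each with a constant last coordinate. Mark one cell in each block, and let $f$ be the resulting labeling.

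Run the amplified estimator on $R_f$ with the oracle $s_f$ of Section 3.2. Binary search with the queries (2) finds the mark of a block in $\log_2w$ queries. Each score evaluation probes at most $2^d$ cells. Lemma A.1 therefore applies with $S=rB$ and $\tau=2^drT\log_2w$.

Since $S+1<g$, we get $w\le2e(\tau+1)=\tilde O(T+1)$. The estimates for $\nu$ and $H$ finish the proof. ∎

### A.7 Proof of Theorem 5.2

We give three estimators. Each has Q-error $1+o(1)$ with probability $1-o(1)$.

**$\tilde O(N)$ evaluations.** Draw $\lceil\ell N\rceil$ samples by Theorem 4.1(2), and output $N$ times the fraction that lies in $V$. An empty box is hit with negligible probability. For a nonempty box the expected number of hits is at least $\ell/2$, and Chebyshev's inequality applies.

**$\tilde O(1+n^d/(B+1))$ evaluations.** Use the dyadic scheme with $\tau$ just large enough that it stores at most $B$ bits. Estimate the remaining multiplicities by Theorem 4.1(1) at $t=\ell^{-2}$. Their sum has relative error at most $\ell^{-2}$, plus a negligible term.

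**$\tilde O(n^{d-1})$ evaluations.** Regard $V$ as a real box with faces at half-integers. Put $\rho_j=2^j/(4\ell)$, and let $V_j$ be $V$ with every face moved inward by $\ell\rho_j$. Only $O(\ell)$ of these boxes are nonempty.

Let $\chi_j=\mathbf 1_{V_j}*\varphi_{\rho_j^2}$. At integer points, $\chi_0$ differs negligibly from $\mathbf 1_V$. Also

$$\chi_j-\chi_{j+1}=g_j*\varphi_{\rho_j^2},\qquad g_j=\mathbf 1_{V_j}-\mathbf 1_{V_{j+1}}*\varphi_{3\rho_j^2}.$$

On the shell $S_j=V_j\setminus V_{j+2}$ we have $0\le g_j\le1$. Off the shell, $g_j$ is uniformly negligible by Gaussian tails. Telescoping and summing over rows gives

$$\mathrm{card}(V)=\sum_{j\ge0}\int_{S_j}g_j(x)\,(2\pi\rho_j^2)^{-d/2}\,W_{\rho_j^2}(x)\,dx\pm\text{negligible}.$$

Estimate the $j$-th integral from $\lceil\ell\,\mathrm{vol}(S_j)/\rho_j^d\rceil$ independent uniform points of $S_j$. Since $\mathrm{vol}(S_j)=O(\ell\rho_jn^{d-1})$, there are $\tilde O(n^{d-1})$ points in total.

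A point $x$ contributes between $0$ and $W_{\rho_j^2}(x)/\ell$ to the estimate. Every row outside $V$ is at distance at least $\ell\rho_j$ from $x$, so $W_{\rho_j^2}(x)\le\mathrm{card}(V)+\text{negligible}$. The variance of the total is therefore at most $(\mathrm{card}(V)+\text{negligible})^2/\ell$, and Chebyshev's inequality applies.

Finally, the coefficients of the Gaussian counts lie in $[0,1]$. Replacing the counts by the estimates of Theorem 4.1(1) changes the total by a factor $1\pm\ell^{-2}$ and a negligible term. ∎

### A.8 Proof of Theorem 5.3

**Proof of 5.3(1).** We may assume $N\ge4$, since otherwise Theorem 5.2 suffices. Once the oracle is fixed, the sampler of Theorem 4.1(2) is a deterministic function $\hat Y(\omega)$ of its coins. A *batch* consists of $h\le N/4$ independent seeds $\omega_1,\dots,\omega_h$ from the public string.

*Testing whether a batch hits $V$.* For each dyadic shape, take a public uniformly random map $\sigma$ from the boxes of that shape to $[N-1]$. Define $F:[N]\to[N]$ as follows. If $i\le h$ and $\hat Y(\omega_i)\in[n]^d$, then $F(i)$ is the value of $\sigma$ on the box containing $\hat Y(\omega_i)$. Otherwise $F(i)=N$. One evaluation of $F$ takes $\tilde O(1)$ score evaluations. The predictor stores the inverter's advice for $F$.

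To test a dyadic box $D$, invert $\sigma(D)$, and check that the returned index has its sample in $D$. There are no false positives. A sample outside $D$ receives the value $\sigma(D)$ with total probability at most $h/(N-1)\le1/3$. So if $D$ contains a sample, the test detects this with probability at least $4/9$.

With $O(\lambda)$ independent repetitions, the error falls to $2^{-\lambda}$. Testing the dyadic pieces of $V$ then decides whether the batch hits $V$.

*From hits to a count.* Let $\beta=\Pr(\hat Y\in V)$. A batch of size $h$ hits $V$ with probability $P_h=1-(1-\beta)^h$. For each power of two $h\le N/4$, prepare $\lceil\ell^3\rceil$ independent batches. With probability $1-o(1)$, all tests are correct and every observed hit frequency $\hat P_h$ is within $1/\ell$ of $P_h$.

Take the least $h$ with $\hat P_h\ge0.04$, and output

$$N\big(1-(1-\hat P_h)^{1/h}\big).$$

If there is no such $h$, output zero.

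If $V$ is empty, every $P_h$ is negligible and the output is zero. Otherwise $\beta\ge1/(2N)$. The largest $h$ exceeds $N/8$ and has $P_h\ge1-e^{-1/16}>0.06$, so some $h$ is selected. It satisfies $P_h\ge0.03$, and either $h=1$ or $P_h\le2P_{h/2}\le0.1$.

In both cases, $P\mapsto1-(1-P)^{1/h}$ has derivative $O(1/h)$ between $P_h$ and $\hat P_h$. Also $\beta\ge P_h/h\ge0.03/h$. The output is therefore $(1\pm O(1/\ell))N\beta$, which equals $(1\pm O(1/\ell))\,\mathrm{card}(V)$.

We used $\tilde O(1)$ inverters in total, which gives the stated costs. ∎

**Proof of 5.3(2).** Let $j=\lfloor d/2\rfloor$ and $M=\lfloor N/\lambda^c\rfloor$, for a large constant $c$. If $M<2$, evaluate the function everywhere. Otherwise take

$$m=\lceil M^{1/j}\rceil,\qquad\nu_1=\dots=\nu_{d-j}=\lceil M^{1/(d-j)}\rceil,\qquad\nu_{d-j+1}=\dots=\nu_d=1.$$

Then $(\nu_1+1)\Delta=O(\lambda^4M^\theta)$ and $q(K+2)^d|Z|=O(\lambda^{3d}M)$. Since $n\ge N^\theta$, the grid is admissible when $c$ is large enough. It has at least $M$ cells, and $[m]^j$ has at least $M$ elements.

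Given $F:[N]\to[N]$, split its domain and its range into $\tilde O(1)$ pieces of size less than $M$. For each pair $(D,E)$ of a domain piece and a range piece, build a labeling $f$ as follows.

Assign the elements of $D$ to distinct cells. Assign the elements of $E$ to distinct codes in $[m]^j$, and reserve one more code as a blank. The first $d-j$ entries of every label equal 1. The last $j$ entries are the code of $F(i)$ if the cell belongs to some $i\in D$ with $F(i)\in E$, and the blank otherwise.

The advice consists of the amplified predictors for all these relations $R_f$, with their oracles $s_f$. It has $\tilde O(B)$ bits.

Let $y\in E$ have code $(u_1,\dots,u_j)$. For a rectangular subgrid $C$, consider the query

$$I_1(C)\times\dots\times I_{d-j}(C)\times\{\Delta+a_{u_1}\}\times\dots\times\{\Delta+a_{u_j}\}.$$

By Lemma 3.1, it contains at least $q$ rows if some cell of $C$ carries this code, and it is empty otherwise. So if $D$ contains a preimage of $y$, binary search over $C$ finds one with probability at least $2/3$.

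Run this search for every $D$, and check each candidate by evaluating $F$. By Theorem 3.2, each score evaluation takes at most $2^d$ evaluations of $F$. The total is $\tilde O(T+1)$. ∎
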